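\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathbf{G}}

\title{From individual to scale-free symbolic models: a uniformity principle for norm-bounded networks of incrementally exponentially stable systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study all networks that can be assembled from a finite library of discrete-time control subsystems, with a coupling matrix whose induced $p$-norm, $1\le p\le\infty$, is below a given level. Each subsystem is incrementally exponentially stable, and is either smooth on a compact box or switched affine. External inputs may also be added at the coupling ports. In the first part of the paper, we prove that if no such network has an unstable periodic trajectory, then at every lower level all networks are incrementally exponentially stable with constants independent of size and topology. In the second part, we deduce that if each network separately has finite approximately bisimilar models of every precision, with matching inputs, then at every lower level the same local grid models serve all networks. Their error in the normalized $p$-norm is a fixed multiple of the mesh. For couplings with bounded block row sums, it is enough to assume that directed rings have finite models. For $p=2$, the existence of finite models is equivalent to a dissipation inequality with finite memory. For $p<\infty$, the port inputs can be dropped as soon as some subsystem's output responds to its own control. Finally, two examples show that memoryless supply rates can lose an arbitrarily large factor in coupling strength, and that rings do not suffice for $p=2$.
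\end{abstract}

\section{Introduction}

A symbolic model is a finite-state system that reproduces the behavior of a control system up to a given precision \cite{GP,PGT}. It reduces controller synthesis for logical specifications to a finite problem. For a large network, one would like to compute a model of each subsystem once, and then connect these models in the same way as the subsystems.

Two kinds of sufficient conditions justify this procedure. Small-gain conditions are used in \cite{TI,PPD,SZ,LNZ}. Dissipativity conditions were used for infinite abstractions by Zamani and Arcak \cite{ZA}, and for symbolic models by Swikir, Girard, and Zamani \cite{SGZ}. In the example of \cite{SGZ}, one local inequality covers a whole family of networks of arbitrary size. This raises the question of how much is lost by asking for one argument that covers a whole family. Every member might have symbolic models for reasons particular to it, with constants that deteriorate as the network grows. String instability \cite{SH} shows that this can happen. Every finite string of systems $x_i(t+1)=2x_{i-1}(t)$ is exponentially stable, yet it amplifies errors exponentially in its length.

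In this work, we prove that essentially nothing is lost when the family is defined by a bound on the norm of the coupling matrix. We fix a finite library of incrementally exponentially stable subsystems, each smooth on a compact box or switched affine, and allow additive external inputs at the ports. For each $p\in[1,\infty]$ there is then a single threshold $g_p^*$ with the following properties (Theorem~\ref{t:main}).
\begin{itemize}
\item For $g<g_p^*$, all networks with $\|M\|_p\le g$ have compositional symbolic models whose precision, in the normalized $p$-norm, does not depend on the network.
\item For $g>g_p^*$, some finite network with $\|M\|_p\le g$ has an unstable periodic trajectory. At small precision it has no finite approximately bisimilar model with matching inputs, compositional or not.
\end{itemize}
For couplings with bounded block row sums, the threshold is determined by directed rings alone (Corollary~\ref{c:ring}). For $p=2$, it is the threshold for dissipativity with a finite-memory supply rate (Theorem~\ref{t:diss}), which gives a converse to the approach of \cite{SGZ}.

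The closest earlier results are converse theorems. Khong and van der Schaft \cite{KS} derive passivity or small gain of certain linear systems from a closed-loop gain bound that is uniform over a class of nonlinear environments, and they name networks as a direction for future work; see also \cite{KK}. Joki\'c and Naki\'c \cite{JN} obtain supply rates from an additive Lyapunov function of a linear time-invariant network on an acyclic graph. For identical linear time-invariant subsystems, network stability can be read from a transfer function \cite{FM}. Here the subsystems are nonlinear, their environment consists only of other members of the library, and no uniform bound or Lyapunov function is assumed.

Our result is an analogue for networks of the theorem of Berger and Wang \cite{BW}, which bounds the growth of all products of given matrices by that of periodic products. We use that theorem as a tool. It gives no bound uniform in the dimension, and it fails for bounded operators \cite{Gui}; its infinite-dimensional versions involve a measure of noncompactness \cite{Mor}. The additional idea is the following. Periodic trajectories control only time averages of the response of a long cascade. We attach one more subsystem, pulsed at an adjustable time, and these averages become a two-dimensional convolution of the response with a fixed kernel. Undoing the convolution costs only a polynomial factor.

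\section{Notation and Preliminaries}

\subsection{Notation}

We write $[a;b]$ for an interval of integers. We fix $p\in[1,\infty]$ and write $\|\cdot\|$ for the $p$-norm of a vector and the induced norm of a matrix. For the state $x=[x_1;\ldots;x_N]$ of $N$ subsystems, $|x|_N=N^{-1/p}\|x\|$ is the normalized norm. It is the root mean square over subsystems for $p=2$, and the largest entry in absolute value for $p=\infty$. A \emph{kernel} is a scalar or matrix function $P$ on $\Z^2$. It acts on sequences by $(P\phi)(t)=\sum_sP(t,s)\phi(s)$, and products of kernels are compositions. The letter $c$ denotes positive constants that may change from line to line. All constants may depend on the library, on $p$, and on the gain levels $g,g_0$. They never depend on the network or on time.

\subsection{Discrete-time control systems}

\begin{definition}\label{d:lib}
A \emph{subsystem} $\Sigma=(\X,\U,f,h)$ is described by
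\begin{equation}
x(t+1)=f(x(t),u(t),w(t)),\qquad y(t)=h(x(t)),
\end{equation}
where $f:\X\times\U\times\R^m\to\X$ and $h:\X\to\R^q$. Here $u$ is the control input, and $w$ and $y$ are the internal input and output. A \emph{library} is a finite set of subsystems, each with the following properties.
\begin{enumerate}
\item The maps $f(\cdot,u,\cdot)$ and $h$ are $C^2$, with first and second derivatives bounded uniformly in $u$.
\item Either $\X\subset\R^n$ is a compact box with nonempty interior, or $\X=\R^n$ and all maps $f(\cdot,u,\cdot)$ and $h$ are affine.
\item There are $c>0$ and $\rho\in(0,1)$ such that any two trajectories with the same inputs $u,w$ satisfy
\begin{equation}\label{e:ies}
\|x(t)-x'(t)\|\le c\rho^t\|x(0)-x'(0)\|,\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{definition}

A local feedback, such as the passivating feedback of \cite{SGZ}, is regarded as part of $f$. One library is fixed from now on, with a common $\rho$.

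\begin{definition}
A \emph{network} consists of $N\ge1$ members of the library, with repetitions allowed, and a constant real matrix $M$. The stacked internal variables satisfy
\[
w=My+d.
\]
The external input is $v=(u,d)$, and the transition map is denoted by $F(x,v)$. The \emph{gain} of the network is $\|M\|$. We write $M_{ij}$ for the block from $y_j$ to $w_i$. The network is a \emph{ring} if $M_{ij}=0$ unless $i\equiv j+1 \pmod N$.
\end{definition}

The input $d$ enters at the ports, as the external input does in the example of \cite{SGZ}. Any $N$ subsystem trajectories form a trajectory of the network, whatever $M$ is, if we take $d=w-My$. Section~\ref{s:closed} treats the case $d\equiv0$.

A trajectory whose state and input are $T$-periodic is called \emph{unstable} if the product of the matrices $\partial F/\partial x$ over one period has an eigenvalue of modulus greater than one.

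\subsection{Symbolic models}

The next definition is approximate bisimulation with matching inputs \cite{GP}, written for a deterministic network.

\begin{definition}\label{d:model}
Let $\X_0$ be a set of states of a network and $\V$ a set of values of its external input. An \emph{$\varepsilon$-model} on $(\X_0,\V)$ consists of a set $\hat\X$, a map $\hat F:\hat\X\times\V\rightrightarrows\hat\X$ with nonempty values, and an output map $\hat h$, for which there is a relation $R$ with the following properties. Every $x\in\X_0$ is related to some $\hat x\in\hat\X$. If $(x,\hat x)\in R$, then $|x-\hat h(\hat x)|_N\le\varepsilon$, and $(F(x,v),\hat x')\in R$ for all $v\in\V$ and $\hat x'\in\hat F(\hat x,v)$.

The model is \emph{symbolic} if $\hat\X$ is finite. The network is \emph{abstractable} if it has a symbolic $\varepsilon$-model for every $\varepsilon>0$, every bounded $\X_0$, and every finite $\V$.
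\end{definition}

Abstractability places no restriction on the size or structure of the models. The following lemma is the only use we make of it.

\begin{lemma}\label{l:obstruct}
An abstractable network has no unstable periodic trajectory.
\end{lemma}

\begin{proof}
Suppose there is one. Let $\Pi$ be the map over one period under its input, let $x^*$ be the corresponding fixed point, and put $J=D\Pi(x^*)$. Split the space into the spectral subspaces of $J$ for moduli greater than one and at most one. Choose norms on them so that the resulting seminorms satisfy $\|J\xi\|_+\ge\beta\|\xi\|_+$ and $\|J\xi\|_-\le\alpha\|\xi\|_-$, with $1<\alpha<\beta$.

The state set is convex and has interior, so it contains a point $x^*+e$ with $\|e\|_+>0$. Rescale one seminorm so that $e$ lies in the cone $\|\xi\|_-\le\|\xi\|_+$. In this cone, $\Pi(x^*+\xi)-x^*=J\xi+o(\|\xi\|_+)$. Hence, for $|\xi|_N\le r$ with $r$ small, $\Pi$ preserves the cone and multiplies $\|\xi\|_+$ by at least $(\alpha+\beta)/2$. The orbit of each point $x_j=x^*+e/j$ therefore leaves the ball of radius $r$ about $x^*$.

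Take a symbolic $\varepsilon$-model with $\varepsilon<r/4$ for these initial states and input values. Infinitely many $x_j$ are related to one symbolic state, and their orbits stay within $2\varepsilon$ of each other forever. Fix one of them and a time at which it is outside the ball. By continuity, those with large $j$ are within $r/2$ of $x^*$ at that time. This is a contradiction.
\end{proof}

We also recall the theorem of Berger and Wang \cite{BW}. For a finite set of complex square matrices, with maxima taken over all products of $j$ members,
\[
\lim_{j\to\infty}\max\|A_1\cdots A_j\|^{1/j}
=\limsup_{j\to\infty}\max\operatorname{spr}(A_1\cdots A_j)^{1/j},
\]
where $\operatorname{spr}$ is the spectral radius. In particular, if every product has spectral radius at most one, then so does the average of the matrices, because its $j$th power is an average of products of length $j$.

\section{Uniformity Result}

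Fix $g_0>0$. We consider two hypotheses.
\begin{itemize}
\item[(H)] No network of gain less than $g_0$ has an unstable periodic trajectory.
\item[(H$_\circ$)] No ring of gain less than $g_0$ has an unstable periodic trajectory.
\end{itemize}

\subsection{Linearized cascades}

Along a trajectory of a subsystem, let $A(t)=\partial f/\partial x$, $B(t)=\partial f/\partial w$, and $C(t)=\partial h/\partial x$. We call these its Jacobians. They are bounded, and differentiating \eqref{e:ies} gives $\|A(t-1)\cdots A(s)\|\le c\rho^{t-s}$. They also have fading memory:
\begin{itemize}
\item[(F)] If two trajectories of a subsystem have the same inputs on $[s;t]$, their Jacobians at time $t$ differ by at most $c\rho^{t-s}$.
\end{itemize}
On a compact box this follows from \eqref{e:ies} and the bound on second derivatives. In the affine case the difference is zero.

A \emph{signal} $\sigma$ is a member of the library together with an input sequence $(u(t),w(t))_{t\in\Z}$ that takes finitely many values. By \eqref{e:ies}, it determines a unique bounded trajectory on $\Z$, its \emph{steady state}, obtained by letting the initial time tend to $-\infty$. A $T$-periodic signal has a $T$-periodic steady state. The linearization along the steady state has the kernel
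\[
G_\sigma(t,s)=C(t)A(t-1)\cdots A(s+1)B(s)\quad(t>s),\qquad G_\sigma(t,s)=0\quad(t\le s).
\]

\begin{definition}
A \emph{layer} is a kernel $\G=\mathsf{diag}(G_{\sigma_1},\ldots,G_{\sigma_N})$, for any $N$. A \emph{cascade} of depth $k\ge1$ is a scalar kernel, given together with a representation
\begin{equation}\label{e:cascade}
P=g_0^k\,M_k\G_kM_{k-1}\cdots M_1\G_1M_0 .
\end{equation}
Here the $\G_i$ are layers, the $M_i$ are constant real matrices with $\|M_i\|\le1$, $M_0$ is a column, and $M_k$ is a row. A \emph{chain} is a cascade in which each layer has one subsystem.
\end{definition}

Products and time shifts of cascades are cascades, and the same holds for chains. Note that $P(t,s)=0$ unless $t-s\ge k$.

Put $\varrho=\sqrt\rho$. A layer satisfies $\|\G(t,s)\|\le c\rho^{t-s}$. If the Jacobians of two layers differ by at most $\delta$ on $[s;t]$, telescoping shows that their kernels differ at $(t,s)$ by at most $c\delta(t-s+1)\rho^{t-s}$. Both bounds remain summable in $t-s$ after division by $\varrho^{t-s}$. Hence there is a constant $\Gamma\ge1$ such that
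\begin{equation}\label{e:crude}
|P(t,s)|\le\Gamma^k\varrho^{t-s},\qquad
|P(t,s)-P'(t,s)|\le\delta\,\Gamma^k\varrho^{t-s}.
\end{equation}
In the second bound, $P'$ has the same subsystems and matrices as $P$, and corresponding Jacobians differ by at most $\delta$ on $[s;t]$.

Fix a value $u^0\in\U$ for each member of the library, and call $(u^0,0)$ its \emph{rest input}. An \emph{$\ell$-pulse} is a signal that equals the rest input for $|t|>\ell$ and satisfies $\sum_tw(t)=0$. The last requirement matters only in Section~\ref{s:closed}. An \emph{$\ell$-cascade} is a cascade of depth at most $\ell$ whose signals are $\ell$-pulses.

Given a cascade $P$, let $P^0$ be the time-invariant cascade obtained by replacing all inputs with rest inputs, and put $\tilde P=P-P^0$. There is a constant $\Lambda\ge1$ such that every $\ell$-cascade satisfies
\begin{equation}\label{e:local}
|\tilde P(t,s)|\le\Lambda^\ell\varrho^{\max\{|t|,|s|\}}.
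\end{equation}
Indeed, $\tilde P(t,s)=0$ if $t<-\ell$ or $t\le s$. Otherwise, (F) and \eqref{e:crude} bound it by $c\Gamma^\ell\varrho^{\,t-s+\max\{s-\ell,0\}}$, and the exponent is at least $\max\{|t|,|s|\}-\ell$.

\subsection{A polynomial bound for cascades}\label{s:poly}

Throughout this subsection we assume (H). All statements and proofs also hold under (H$_\circ$) if ``cascade'' is read as ``chain''. The aim is to remove the factor $\Gamma^k$ from \eqref{e:crude}. We begin with time averages.

\begin{lemma}\label{l:average}
If all signals of a cascade $P$ are $T$-periodic, then for every $\tau\in\Z$,
\[
\Big|\sum_{s=0}^{T-1}P(s+\tau,s)\Big|\le T.
\]
In particular, $|P^0(t,s)|\le1$ for every cascade $P$.
\end{lemma}

\begin{proof}
For complex $z$ with $|z|>1$, the kernel $P$ acts on the $T$-dimensional space of sequences with $\phi(t+T)=z^T\phi(t)$. In the coordinates $z^{-t}\phi(t)$, $t\in[0;T-1]$, its matrix is
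\[
P[z]_{ts}=\sum_{s'\equiv s\ (\mathrm{mod}\ T)}P(t,s')z^{s'-t}.
\]
This matrix is analytic in $z$ and tends to zero as $z\to\infty$. We claim that $\operatorname{spr}P[z]\le1$.

Otherwise, for some $\mu_0$ with $0<|\mu_0|<1$, the function $\det(I-\mu_0P[z])$ has a zero in $|z|>1$. The function is not identically zero, since it tends to one at infinity. By Hurwitz's theorem, $\det(I-\mu P[z])$ has a zero in $|z|>1$ for every $\mu$ near $\mu_0$. Choose such a $\mu$, with $0<|\mu|<1$, whose argument is a rational multiple of $2\pi$. Then $\mu^j=|\mu|^j$ for some $j\ge1$. We obtain $|z|>1$ and $\phi\ne0$ with
\begin{equation}\label{e:eigen}
\phi=|\mu|^jP^j\phi,\qquad \phi(t+T)=z^T\phi(t).
\end{equation}

Write $P$ as in \eqref{e:cascade} and put $g=g_0|\mu|^{1/k}<g_0$. Take $j$ copies of the subsystems of $P$. Within each copy, connect layer $i$ to layer $i+1$ by $gM_i$. Connect the last layer of each copy to the first layer of the next by $gM_0M_k$, cyclically. The coupling matrix is block cyclic, so its norm is at most $g$. If $P$ is a chain, this network is a ring. The steady states of the signals form a $T$-periodic trajectory of the network, with $d=w-My$.

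Apply the input variation $gM_0\phi$ to the first layer and propagate it through the linearized layers, using the state variations
\[
\xi(t)=\sum_{s<t}A(t-1)\cdots A(s+1)B(s)\,\omega(s)
\]
for a subsystem with input variation $\omega$. By \eqref{e:eigen}, the variation that returns to the first layer is again $gM_0\phi$. Thus the linearized network has a nonzero complex solution with $\xi(t+T)=z^T\xi(t)$. The periodic trajectory is unstable, contrary to the hypothesis. This proves the claim.

The claim applies to every product of the $T$ shifted cascades $(t,s)\mapsto P(t+a,s+a)$, $a\in[0;T-1]$. By the Berger--Wang theorem, their average $\bar P$ satisfies $\operatorname{spr}\bar P[z]\le1$. The kernel $\bar P$ is time-invariant, so the sequence $z^t$ is an eigenvector, with eigenvalue
\[
H(z)=\sum_{\tau\ge1}\Big(\frac1T\sum_{s=0}^{T-1}P(s+\tau,s)\Big)z^{-\tau}.
\]
Hence $|H(z)|\le1$ for $|z|>1$, and Cauchy's estimate bounds each coefficient by one.
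\end{proof}

\begin{lemma}\label{l:diagonal}
Every $\ell$-cascade satisfies $\big|\sum_{s\in\Z}\tilde P(s+\tau,s)\big|\le c\ell$ for $|\tau|\le\ell$.
\end{lemma}

\begin{proof}
We may assume $\tau\ge1$. Let $\kappa\ge2$ be a large integer constant. By Bertrand's postulate there is a prime $T=2b+1$ with $\kappa\ell\le b\le2\kappa\ell$. Form a cascade $P_T$ by repeating periodically the restriction of each pulse to $[-b;b]$.

The old and new inputs agree on $[-2b+\ell;2b-\ell]$. By (F), their Jacobians differ by at most $c\rho^{b-\ell}$ on $[-b;b+\ell]$. For $\kappa$ large enough, independently of $\ell$, \eqref{e:crude} and \eqref{e:local} give
\[
|P_T(s+\tau,s)-P(s+\tau,s)|\le1\quad(|s|\le b),\qquad
\sum_{|s|>b}|\tilde P(s+\tau,s)|\le1 .
\]
For $|s|\le b$, write $\tilde P=(P-P_T)+P_T-P^0$ and apply Lemma~\ref{l:average} to $P_T$ and $P^0$. The full sum has absolute value at most $3T+1$.
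\end{proof}

The next lemma allows us to undo a convolution even when the Fourier transform of its kernel has zeros. We write $\|\cdot\|_{\ell_1}$ for the sum of absolute values over $\Z^2$.

\begin{lemma}\label{l:deconv}
Let $K:\Z^2\to\R$ be nonzero and decay exponentially. There are $c>0$ and $\nu\ge0$, depending only on $K$, such that every $\Psi$ supported in $[-S;S]^2$, $S\ge1$, satisfies
\[
\max|\Psi|\le cS^\nu\|K*\Psi\|_{\ell_1}.
\]
\end{lemma}

\begin{proof}
The Fourier transform $\hat K$ is real analytic on the torus and not identically zero. At each point, therefore, some derivative is nonzero. By compactness there are $\nu$ and $c_1>0$ such that, at every point, the Taylor polynomial of degree $\nu$ has a coefficient of modulus at least $c_1$. Rescale a square of half-side $r\le1$ to unit size and use the equivalence of norms on polynomials of degree at most $\nu$. The maximum of $|\hat K|$ on any such square is then at least $c_2r^\nu-c_3r^{\nu+1}$. This is at least $c_2r^\nu/2$ for $r\le r_0$, where we may take $r_0\le1/4$.

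By Bernstein's inequality for trigonometric polynomials, both partial derivatives of $\hat\Psi$ are bounded by $S\max|\hat\Psi|$. So $|\hat\Psi|\ge\frac12\max|\hat\Psi|$ on the square of half-side $r_0/S$ centered at a maximizer. Consequently,
\[
\|K*\Psi\|_{\ell_1}\ge\max|\hat K\hat\Psi|\ge\frac{c_2}{4}\Big(\frac{r_0}{S}\Big)^\nu\max|\hat\Psi|
\ge\frac{c_2}{4}\Big(\frac{r_0}{S}\Big)^\nu\max|\Psi|.\qedhere
\]
\end{proof}

We can now prove the central estimate.

\begin{theorem}\label{t:poly}
There are constants $c$ and $\nu$ such that every cascade, of any depth and width, satisfies
\[
|P(t,s)|\le c(t-s)^\nu,\qquad t>s.
\]
\end{theorem}

\begin{proof}
After a time shift, it is enough to bound $P(\tau,0)$, and we may assume that the depth is at most $\tau$. Let $\ell=\kappa_1\tau$ for a large integer constant $\kappa_1$. Replace each signal by an $\ell$-pulse that agrees with it on $[-\ell+1;\ell]$, choosing $w(-\ell)$ to make the sum zero. By (F) and \eqref{e:crude}, this changes $P(\tau,0)$ by at most $c\Gamma^\tau\rho^{\ell-1}\le1$. We may thus assume that $P$ is an $\ell$-cascade. Since $|P^0|\le1$, it remains to bound $\tilde P(\tau,0)$ by a polynomial in $\ell$.

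If no pulse changes the kernel of any member of the library, then $\tilde P=0$. Otherwise, fix once and for all a chain $Q$ of depth one, whose signal is an $\ell_0$-pulse, with $\tilde Q\ne0$. We may assume $\kappa_1\ge\ell_0$. Put
\[
Q_a(t,s)=Q(t-a,s-a),\qquad K(i,j)=\tilde Q(-j,-i).
\]
The function $K$ is nonzero, decays exponentially by \eqref{e:local}, and does not depend on $P$. Expanding the products gives
\begin{equation}\label{e:product}
\tilde P\tilde Q_a=\widetilde{PQ_a}-\widetilde{PQ^0}-\widetilde{P^0Q_a}.
\end{equation}
For $a,b\in\Z$, a change of summation variables gives
\begin{equation}\label{e:conv}
\sum_s(\tilde P\tilde Q_a)(s+b-a,s)=\sum_{i,j}\tilde P(b+i,a+j)\,\tilde Q(j,i)=(K*\tilde P)(b,a).
\end{equation}

Let $S=\kappa_2\ell$ for another large integer constant $\kappa_2$. If $|a|,|b|\le2S$, then $PQ_a$, $PQ^0$, and $P^0Q_a$ are $4S$-cascades, and $|b-a|\le4S$. Lemma~\ref{l:diagonal}, \eqref{e:product}, and \eqref{e:conv} yield
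\[
|K*\tilde P|\le cS\quad\text{on }[-2S;2S]^2.
\]
Let $\Psi$ equal $\tilde P$ on $[-S;S]^2$ and zero elsewhere. By \eqref{e:local}, both
\[
\|\tilde P-\Psi\|_{\ell_1}\qquad\text{and}\qquad
\|\Psi\|_{\ell_1}\sum_{\max\{|i|,|j|\}>S}|K(i,j)|
\]
are at most $cS\Lambda^\ell\varrho^S$, which is at most one for $\kappa_2$ large. The first bound gives $|K*\Psi|\le cS$ on $[-2S;2S]^2$. The second shows that the sum of $|K*\Psi|$ outside this square is at most one. Therefore $\|K*\Psi\|_{\ell_1}\le cS^3$. Lemma~\ref{l:deconv} now gives $|\tilde P(\tau,0)|\le cS^{\nu+3}$. Since $S=\kappa_1\kappa_2\tau$, the theorem follows after renaming $\nu$.
\end{proof}

\subsection{From cascades to networks}

\begin{theorem}\label{t:uniform}
Assume (H) and let $0<g<g_0$. There are $c>0$ and $\lambda\in(0,1)$ such that, in every network of gain at most $g$, any two trajectories with the same external input satisfy
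\begin{equation}\label{e:uniform}
\|x(t)-x'(t)\|\le c\lambda^t\|x(0)-x'(0)\|,\qquad t\ge0.
\end{equation}
If $p=\infty$ and only (H$_\circ$) is assumed, the same conclusion holds for all networks with
\begin{equation}\label{e:rows}
\max_i\sum_j\|M_{ij}\|\le g.
\end{equation}
\end{theorem}

\begin{proof}
First let the subsystems follow the steady states of arbitrary signals, and let $\G$ be the corresponding layer. We claim that, with $\tau=t-s\ge1$,
\begin{equation}\label{e:power}
\|(M\G)^k(t,s)\|\le(g/g_0)^k\min\{c\tau^\nu,\ \Gamma^k\varrho^\tau\}.
\end{equation}
Multiplying $(g_0/g)^k(M\G)^k$ by a row and a column of induced norm one gives a cascade. Under (H), the claim follows from Theorem~\ref{t:poly} and \eqref{e:crude} by maximizing over the row and the column. Under (H$_\circ$), expand block row $i$ of $(M\G)^k$ into the terms
\[
M_{ij_1}G_{\sigma_{j_1}}M_{j_1j_2}\cdots M_{j_{k-1}j_k}G_{\sigma_{j_k}}.
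\]
After normalizing its nonzero blocks, each term is bounded in the same way by the estimates for chains. The products of the block norms sum to at most $g^k$ by \eqref{e:rows}. This again gives \eqref{e:power}. Note also that \eqref{e:rows} implies $\|M\|\le g$.

Choose $\theta\in(0,1)$ with $\Gamma^\theta\varrho<1$. Only $k\le\tau$ contributes to the following sum. Splitting it at $k=\theta\tau$, we obtain
\begin{equation}\label{e:resolvent}
\sum_{k\ge1}\|(M\G)^k(t,s)\|\le\tau(\Gamma^\theta\varrho)^\tau+c\tau^{\nu+1}(g/g_0)^{\theta\tau}.
\end{equation}
The right side decays exponentially in $\tau$.

Let $\mathbf A,\mathbf B,\mathbf C$ be the block diagonal Jacobians. The linearized network is
\begin{equation}\label{e:var}
\xi(t+1)=\big(\mathbf A(t)+\mathbf B(t)M\mathbf C(t)\big)\xi(t).
\end{equation}
For a solution starting at time $s$, the input variation $\omega=M\mathbf C\xi$, extended by zero before $s$, satisfies $\omega=M\G\omega+e$. Here $e(t)=M\mathbf C(t)\mathbf A(t-1)\cdots\mathbf A(s)\xi(s)$ has norm at most $c\rho^{t-s}\|\xi(s)\|$. Thus $\omega=\sum_{k\ge0}(M\G)^ke$. A convolution of exponentially decaying sequences decays exponentially. By \eqref{e:resolvent} and $\xi(t+1)=\mathbf A(t)\xi(t)+\mathbf B(t)\omega(t)$, we conclude that
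\[
\|\xi(t)\|\le c\lambda^{t-s}\|\xi(s)\|
\]
for a constant $\lambda<1$.

Now consider an arbitrary trajectory of the network on a finite interval starting at zero. Extend the inputs $(u_i,w_i)$ of each subsystem by rest inputs to obtain signals. By (F), the matrices in \eqref{e:var} along the given trajectory and along the steady states differ at time $j$ by at most $c\rho^j$. Let $\xi$ solve \eqref{e:var} along the given trajectory and put $a(t)=\lambda^{-t}\|\xi(t)\|$. Variation of constants gives
\[
a(t)\le c\,a(0)+c\sum_{j<t}\rho^ja(j).
\]
By the discrete Gronwall inequality, $a(t)\le c\,a(0)\prod_{j\ge0}(1+c\rho^j)$. Hence the derivative of $x(t)$ with respect to $x(0)$ has norm at most $c\lambda^t$ everywhere. The state set is convex, so \eqref{e:uniform} follows.
\end{proof}

\subsection{Networks without port inputs}\label{s:closed}

Call the library \emph{excitable} if some member has a pulse with $w\equiv0$ whose steady-state output differs, at some time, from its output at rest. For $p<\infty$, such a member can supply the signals for which we have so far used $d$.

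\begin{theorem}\label{t:closed}
Let $p<\infty$ and let the library be excitable. If (H) is assumed only for periodic trajectories with $d\equiv0$, the first conclusion of Theorem~\ref{t:uniform} still holds.
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the real linear span of the scalar output components of steady states of periodic signals with $w\equiv0$. This space is shift-invariant. We first show that, for all large primes $T$, it contains every real $T$-periodic sequence of mean zero.

Let $e\not\equiv0$ be a component of the difference between the two outputs in the definition of excitability. It decays exponentially, so its Fourier transform $\hat e$ has finitely many zeros on the circle. Repeat the pulse with period $jT$, and let $e_j\in\mathcal E$ be the corresponding output difference. By \eqref{e:ies}, $e_j-e$ is exponentially small in $j$ on a period centered at zero. Therefore
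\[
\sum_{i=0}^{j-1}e_j(\cdot+iT)\longrightarrow\sum_{i\in\Z}e(\cdot+iT)\qquad(j\to\infty).
\]
The $T$-periodic members of $\mathcal E$ form a finite-dimensional space, so the limit belongs to $\mathcal E$. Its discrete Fourier coefficients are $\hat e(2\pi l/T)$. Distinct primes give distinct nonzero frequencies. For all large primes, none of these coefficients with $l\not\equiv0$ therefore vanishes, and the span of the shifts of the limit contains all $T$-periodic sequences of mean zero.

Hypothesis (H) was used only in Lemma~\ref{l:average}. That lemma was needed only for signals whose internal input has mean zero and whose period is a prime $T$, which can be made large by increasing $\kappa$. Rest inputs are of this form, and the form is preserved by shifts and products of cascades. It thus suffices to remove $d$ from the unstable trajectory constructed there, in this case.

Let $M$ be the coupling matrix of that network, $w$ and $y$ its internal signals, and $\xi$ its growing variation. Take two copies with the same trajectory, coupled by
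\[
M'=\frac12\begin{bmatrix}M&-M\\-M&M\end{bmatrix}.
\]
H\"older's inequality gives $\|M'\|\le\|M\|<g_0$. Moreover, $M'[y;y]=0$, and $[\xi;-\xi]$ solves the new linearized equations. It remains to supply the internal input $[w;w]$.

Its components lie in $\mathcal E$. So $[w;w]=Ey'$ for a constant matrix $E$, where $y'$ is the output of a finite group of subsystems running periodically with zero internal input. Add $J$ copies of this group, each connected to the doubled network by $E/J$ and receiving no internal input. The gain increases by at most $\|E\|J^{-1/p}$, so it is below $g_0$ for large $J$. The resulting network has a periodic trajectory with $d\equiv0$, and the variation $[\xi;-\xi;0]$ shows that it is unstable.
\end{proof}

\section{Construction of Symbolic Models}

\subsection{Scale-free local models}

We use the usual quantization on a uniform grid; compare \cite{GPT,SGZ}.

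\begin{definition}\label{d:grid}
Let $\eta>0$ be at most the shortest side of the compact boxes in the library. The \emph{grid model} of a subsystem has state set $\X\cap\eta\Z^n$ and internal input set $\eta\Z^m$. Its transitions are given by
\[
\hat x'\in\hat f(\hat x,u,\hat w)\iff\|\hat x'-f(\hat x,u,\hat w)\|_\infty\le\eta .
\]
The \emph{composed model} of a network connects the grid models of its subsystems by rounding each entry of $M[h_1(\hat x_1);\ldots;h_N(\hat x_N)]+d$ to a nearest multiple of $\eta$. Its output map is the identity.
\end{definition}

A grid model depends only on the subsystem and on $\eta$. We can now state the main result.

\begin{theorem}\label{t:main}
For every library as in Definition~\ref{d:lib}, every $p\in[1,\infty]$, and every $g_0>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every network of gain less than $g_0$ is abstractable.
\item[(ii)] No network of gain less than $g_0$ has an unstable periodic trajectory.
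\item[(iii)] For every $g\in(0,g_0)$, there are $c>0$ and $\lambda\in(0,1)$ such that \eqref{e:uniform} holds in all networks of gain at most $g$.
\item[(iv)] For every $g\in(0,g_0)$, there is $c_g>0$ with the following property. For every $\eta$ as in Definition~\ref{d:grid} and every network of gain at most $g$, the composed model is a $c_g\eta$-model for all states and inputs. For bounded $\X_0$ and finite $\V$, it restricts to a symbolic $c_g\eta$-model.
\end{enumerate}
If $p<\infty$ and the library is excitable, the equivalence remains true when (i) and (ii) are restricted to inputs with $d\equiv0$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:obstruct} gives (i)$\Rightarrow$(ii), with or without the restriction on $d$. Theorems~\ref{t:uniform} and~\ref{t:closed} give (ii)$\Rightarrow$(iii). The implication (iv)$\Rightarrow$(i) is immediate.

Assume (iii). For a network of gain at most $g$, define
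\[
V(x,x')=\sup\lambda^{-t}|x(t)-x'(t)|_N,
\]
where the trajectories start at $x$ and $x'$, and the supremum is over $t\ge0$ and common external inputs. Then $V$ is a metric, and
\[
|x-x'|_N\le V(x,x')\le c|x-x'|_N,\qquad V(F(x,v),F(x',v))\le\lambda V(x,x').
\]
Each $f$ is Lipschitz in $w$. Every successor $\hat x'$ of $\hat x$ in the composed model therefore satisfies $|\hat x'-F(\hat x,v)|_N\le c\eta$. Hence
\[
V(F(x,v),\hat x')\le\lambda V(x,\hat x)+c_1\eta .
\]
Increase the constant $c_1$ so that every state is within $V$-distance $c_1\eta$ of a grid point, and put $c_g=c_1/(1-\lambda)$. The relation $R=\{(x,\hat x):V(x,\hat x)\le c_g\eta\}$ satisfies Definition~\ref{d:model}.

For a fixed state $x_0$ and finite $\V$, we have
\[
V(F(x,v),x_0)\le\lambda V(x,x_0)+\max_{v'\in\V}V(F(x_0,v'),x_0).
\]
So the states reachable from a bounded set $\X_0$ form a bounded set. The grid points related to them form a finite set that is closed under transitions. This proves (iv).
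\end{proof}

Let $g_p^*$ be the infimum of the gains of networks with an unstable periodic trajectory, with $g_p^*=\infty$ if there are none. The four statements hold exactly when $g_0\le g_p^*$. This is the threshold described in the introduction.

\begin{corollary}\label{c:ring}
Let $p=\infty$ and suppose that every ring of gain less than $g_0$ is abstractable. For every $g\in(0,g_0)$ there is $c_g$ such that the conclusion of (iv) holds for every network satisfying \eqref{e:rows}. The error is then at most $c_g\eta$ in every state coordinate of every subsystem. For scalar ports, $g_\infty^*$ is the infimum of the gains of rings that are not abstractable.
\end{corollary}

\begin{proof}
Lemma~\ref{l:obstruct} gives (H$_\circ$). Apply the second part of Theorem~\ref{t:uniform} and the proof of (iii)$\Rightarrow$(iv). For scalar ports, the left side of \eqref{e:rows} equals $\|M\|_\infty$, so the last assertion follows from Theorem~\ref{t:main}.
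\end{proof}

\subsection{Recovering storage functions}

For $p=2$, the uniform bound can be turned into an inequality for a single subsystem. Supply rates with memory are a known source of sufficient conditions \cite{AMP,KCL}. The necessity proof below uses convex separation, in the tradition of the lossless S-procedure \cite{MT,KS}. Here the convexity comes from using several copies of the subsystems.

\begin{theorem}\label{t:diss}
For $p=2$, the statements of Theorem~\ref{t:main} are equivalent to the following one.
\begin{enumerate}
\item[(v)] For every $g\in(0,g_0)$, there are $L\ge1$ and a symmetric $L\times L$ matrix $D\succ0$ such that, for each member of the library, the difference of any two trajectories with the same control input satisfies
\begin{equation}\label{e:diss}
\|\Delta x(L)\|^2\le\tfrac12\|\Delta x(0)\|^2+\sum_{t,s=0}^{L-1}D_{ts}\big(\Delta w(t)^T\Delta w(s)-g^2\Delta y(t)^T\Delta y(s)\big).
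\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (v), and consider two trajectories of a network of gain at most $g$ with the same external input. Let $W$ and $Y$ have columns $\Delta w(t)$ and $\Delta y(t)$, $t\in[0;L-1]$. Then $W=MY$, and the supply terms of all subsystems sum to
\[
\|MYD^{1/2}\|_F^2-g^2\|YD^{1/2}\|_F^2\le0,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Thus $\|\Delta x\|^2$ is at least halved every $L$ steps. The Lipschitz constant of $F(\cdot,v)$ is bounded independently of the network, so (iii) follows.

Conversely, assume (iii) and choose $L$ with $c\lambda^L\le1/2$. Let $\mathcal J$ be the closure of the set of sequences $(A(t),B(t),C(t))_{t\in[0;L-1]}$ occurring along trajectories of members of the library. It is compact. Since any subsystem trajectories form a network trajectory, solutions of \eqref{e:var} satisfy
\begin{equation}\label{e:half}
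\|\xi(L)\|\le\tfrac12\|\xi(0)\|
\end{equation}
whenever $\|M\|\le g$. By continuity, this holds for all choices of blocks from $\mathcal J$.

For a member of $\mathcal J$, consider $\xi(t+1)=A(t)\xi(t)+B(t)\omega(t)$ and $\zeta(t)=C(t)\xi(t)$, normalized by $\|\xi(0)\|^2+\sum_{t<L}\|\omega(t)\|^2=1$. Put
\[
\alpha=\|\xi(L)\|^2-\tfrac12\|\xi(0)\|^2,\qquad
Z_{ts}=\omega(t)^T\omega(s)-g^2\zeta(t)^T\zeta(s).
\]
The convex hull $\mathcal C$ of all pairs $(\alpha,Z)$ is compact. We claim that it misses the closed cone $\{\alpha\ge0,\ Z\preceq0\}$.

Suppose a convex combination lies in this cone. Multiply each of its solutions by the square root of its weight, and stack them. The matrices $W$ and $Y$ with columns $\omega(t)$ and $\zeta(t)$ satisfy $W^TW\preceq g^2Y^TY$. Hence $Ya\mapsto Wa$ is a well-defined linear map of norm at most $g$. Extending it by zero on the orthogonal complement gives $W=MY$ with $\|M\|\le g$. So the stacked solution satisfies \eqref{e:var}. Now \eqref{e:half} and $\alpha\ge0$ force $\xi(0)=0$, and then $\omega=0$. This contradicts the normalization.

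By strict separation, there are $\beta\ge0$ and $D\succeq0$ with $\beta\alpha<\operatorname{tr}(DZ)$ on $\mathcal C$. By compactness, we can perturb them so that $\beta>0$ and $D\succ0$, and then rescale so that $\beta=1$. By homogeneity, every variation along every subsystem trajectory satisfies
\[
\|\xi(L)\|^2+g^2\sum_{t,s}D_{ts}\zeta(t)^T\zeta(s)\le\tfrac12\|\xi(0)\|^2+\sum_{t,s}D_{ts}\omega(t)^T\omega(s).
\]
Integrate this along the segment joining the initial states and internal inputs of two trajectories. The right side is constant along the segment. The left side is a convex function of $(\xi(L),\zeta)$, so Jensen's inequality gives \eqref{e:diss}.
\end{proof}

\begin{remark}
Inequality \eqref{e:diss} is an incremental dissipation inequality of the kind used in \cite{SGZ}, applied to $L$ steps at a time, with storage function $\|x-x'\|^2$. For affine subsystems with finite $\U$ and fixed $g$ and $L$, it is a finite set of linear matrix inequalities in $D$. Thus every $g\ne g_2^*$ has a finite witness: either a solution of these inequalities, or one network of gain at most $g$ with an unstable periodic trajectory.
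\end{remark}

\section{Examples}

\subsection{The supply rate needs memory}

For $a\in(0,1)$ and $\U=\{-1,1\}$, consider the subsystem
\[
x^1(t+1)=ax^1(t)+(1-a)w(t),\qquad
x^2(t+1)=-ax^2(t)+(1-a)u(t)x^1(t),\qquad y=x^2 .
\]
In any network of copies, the stacked differences satisfy
\[
\Delta x^1(t+2)=\big(a^2I+(1-a)^2M\,\mathsf{diag}(u(t))\big)\Delta x^1(t).
\]
This gives \eqref{e:uniform} when $a^2+(1-a)^2g<1$. When $a^2+(1-a)^2g>1$, a single subsystem with $M=g$ and $u\equiv1$ is unstable. Hence
\[
g_p^*=\frac{1+a}{1-a}\qquad\text{for every }p,
\]
which is arbitrarily large for $a$ near one.

Suppose this subsystem satisfies the one-step incremental inequality of \cite{SGZ}, with strict decay and a memoryless supply rate $X^{11}\Delta w^2+2X^{12}\Delta w\Delta y+X^{22}\Delta y^2$. Under $u(t)=(-1)^{t+1}$, compare the zero trajectory with the trajectory $w=x^1=1$, $x^2(t)=(-1)^t$. Summing the inequality over one period gives $X^{11}+X^{22}>0$.

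Now take a ring of $N\ge2$ copies with unit weights. The compositionality condition of \cite{SGZ} requires the weighted sum of the supply rates, with $\Delta w=M\Delta y$, to be a negative semidefinite form in $\Delta y$. The trace of this form is $\sum_i\mu_i(X_i^{11}+X_i^{22})$, which is positive for all nonzero choices of weights $\mu_i\ge0$. Memoryless supply rates therefore fail already at gain one, whereas \eqref{e:diss} can be satisfied for every $g<(1+a)/(1-a)$.

\subsection{Rings do not suffice for $p=2$}

Let $x^1(t+1)=w(t)$ and $y=x^2$, and let the control input select $x^2(t+1)$ among $\pm w(t)$ and $\pm x^1(t)$. In a network of gain at most $g$, for $p=\infty$ and $p=2$ respectively, we have for $t\ge1$
\begin{align*}
\|\Delta y(t+1)\|_\infty&\le g\max\{\|\Delta y(t)\|_\infty,\|\Delta y(t-1)\|_\infty\},\\
\|\Delta y(t+1)\|_2^2&\le g^2\big(\|\Delta y(t)\|_2^2+\|\Delta y(t-1)\|_2^2\big).
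\end{align*}
A self-loop of gain above one is unstable. So $g_\infty^*=1$ and $g_2^*\ge1/\sqrt2$.

Take two copies with
\[
M=\frac12\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\|M\|_2=\frac1{\sqrt2},
\]
and $d\equiv0$. If $y_1(t)=1$ and $y_2(t)=(-1)^t$, then $w_1$ and $w_2$ are the indicators of the even and odd times. Each subsystem can reproduce its output by selecting the nonzero one of its last two inputs, with the appropriate sign. This trajectory does not approach the zero trajectory, so (iii) gives $g_2^*=1/\sqrt2$. On the other hand, a ring with scalar ports has the same gain for every $p$, so every ring of gain less than one is abstractable.

\section{Conclusion}

We considered finite libraries of incrementally exponentially stable subsystems that are smooth on a compact box or switched affine. We showed that if every network below a given coupling norm has symbolic models, then at every lower norm all networks have compositional models with a common precision. Directed rings decide the question under block row-sum bounds, and dissipativity with finite memory decides it under spectral norm bounds. The results concern bisimulation with matching inputs, and for $p<\infty$ the precision is an average over subsystems. We make no claim at the threshold itself, for families restricted to symmetric couplings, or for $p=\infty$ when the hypothesis is known only without port inputs.

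\end{document}
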